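\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sB}{s_{\mathrm{BPQM}}}
\newcommand{\bB}{\beta_{\mathrm{BPQM}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\ex}{ex}

\title{Simulated Annealing with Bounded Cooling Stalls at the BPQM Threshold,
to Leading Order at Large Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On random $D$-regular max-$k$-LINSAT, decoded quantum interferometry (DQI)
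combined with belief propagation with quantum messages (BPQM) attains a
satisfaction ratio given by a density-evolution threshold. Mandal, Piveteau,
Renes and Pfister observed that simulated annealing attains almost the same
ratio, and conjectured that the two agree. We prove that they agree to leading
order for large $k$, provided the temperature stays above a constant fraction of
the threshold temperature. Fix a prime field, a set of satisfying values, and
constants $C$ and $\eps$. Let $k$ be large and let $D>k$ be arbitrary. Run
random-scan Metropolis dynamics on $n\to\infty$ variables from a uniform
assignment, with any predetermined nondecreasing schedule of inverse temperatures
bounded by $C$ times the threshold value. With high probability, its advantage
over a random assignment stays below $1+\eps$ times that of DQI+BPQM for
$e^{\Omega(n)}$ steps. One sweep at or below the threshold temperature already
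gives $1-\eps$ times that advantage. The main result is the upper bound, which
controls the chain for an exponentially long time after it has left equilibrium.
Exact equality at fixed $k$ is not claimed, and cooling to zero temperature is not
covered.
\end{abstract}

\section{Introduction}

Decoded quantum interferometry (DQI) turns a decoder for a linear code into a
quantum algorithm for satisfying many linear constraints~\cite{JSW}. For sparse
constraints the code is an LDPC code, and the standard classical competitor is
simulated annealing (SA)~\cite{JSW,Shutty}. The two sides of this comparison are
understood very unequally. The quantum satisfaction ratio is determined by a
decoding threshold, while the annealing ratio is usually known only from
simulation.

Mandal, Piveteau, Renes and Pfister~\cite{MPRP} proved that belief propagation
with quantum messages (BPQM)~\cite{Renes}, followed by erasure recovery, decodes
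random LDPC codes up to its density-evolution threshold. This identifies the
satisfaction ratio $\sB$ of DQI+BPQM on $D$-regular max-$k$-LINSAT. In all their
tables, $\sB$ is within $0.015$ of the ratio found by SA. They asked for a rigorous
asymptotic analysis of the SA ratio, and conjectured that it equals $\sB$.

Jordan, Nguyen and Zhou~\cite{JNZ} and, independently, Augustino et
al.~\cite{ACF} then showed that the BPQM threshold is the tree reconstruction
threshold. This is the point at which slow annealing is expected to leave
equilibrium. That explains why SA should reach $\sB$, but not why it should stop
near $\sB$. An annealer keeps improving its assignment after it leaves equilibrium.
In fact, the experiments in~\cite{ACF} exceed $\sB$ at small degrees, so exact
equality should not be expected.

An upper bound on SA has to overcome two difficulties. First, slow mixing does not
bound the objective value. It describes worst-case or equilibrium initial states,
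and a chain started from a uniform assignment need not visit those. Second,
overlap-gap arguments need the output to be stable under perturbation of the
instance, and such stability is available only for short runs.

In this paper we prove an upper bound that holds for exponentially many steps and
is sharp to leading order in $k$. Let $s_0$ be the satisfaction probability of a
random assignment, and let $\bB$ be the inverse temperature corresponding to
$\sB$. Consider nondecreasing schedules that stay below $C\bB$, for a fixed
constant $C$, and that spend at least one sweep at or above $\bB$. For runs of at
most $e^{cn}$ steps, we show that
\begin{equation}\label{eq:intro}
 s_{\mathrm{SA}}-s_0=(1+o_k(1))(\sB-s_0)
 =(1+o_k(1))\sqrt{4s_0(1-s_0)\,\frac{q-1}{q}\,\frac{\ln k}{D}},
\end{equation}
uniformly in $D>k$. The precise statement is Theorem~\ref{thm:main}.

\paragraph{Related work on annealing.}
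Predictions for the energy reached by annealing in mean-field glasses appear
in~\cite{MRT}. The connection between reconstruction and equilibrium relaxation
was developed in~\cite{MS}. For random $k$-SAT with large $k$, annealed local
dynamics has recently been proved to sample up to the reconstruction
threshold~\cite{SAT1,SAT2}. Our lower bound is in the spirit of those results and is
much simpler, because it concerns only the objective value. Beyond the threshold,
shattering of the large-$k$ dense Ising model is studied in~\cite{Alaoui}, and
sampling in the shattered phase by nonlocal algorithms in~\cite{ZSSJ}.

Sharp limits for stable algorithms were proved in~\cite{HS} and transferred to
sparse constraint problems of large degree in~\cite{JMSS}. Sellke~\cite{Sellke}
determined the energy reached by low-temperature Langevin dynamics in pure
spherical models. As results on dynamics, these concern times that do not grow with
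$n$. For cliques in dense random graphs, Jerrum~\cite{Jerrum} introduced a gateway
argument for the Metropolis process, and Chen, Mossel and Zadik~\cite{CMZ} treated
the natural empty initialization by time reversal. We borrow their strategy of
showing that the states from which a good solution can be reached are too rare to
be visited. We know of no earlier leading-order upper bound, valid for polynomial
time, on annealing from a uniform start on a sparse random constraint problem in its
glassy phase.

\paragraph{Contributions.}
The proof has three parts, each for large $k$.
\begin{itemize}
\item We bound the law of the annealing chain pointwise (Lemma~\ref{lem:density}).
For any nondecreasing schedule below $C\bB$, including a sudden quench, the chain
cannot concentrate on a very small subset of the assignments whose ratio is near
$\sB$. Comparison with a single Gibbs weight is familiar from nonequilibrium work
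relations~\cite{Jarzynski}. Here we need a mixture of Gibbs weights.
\item We show that all but a very small subset of these assignments lie in a
\emph{trap} (Theorem~\ref{thm:trap}). A trap has $O(n/k)$ free variables, and no
setting of them improves the advantage by more than a factor $1+\eps$. Nearly all
other variables are pushed back to their original values, however the free ones
move, as long as the ratio stays slightly above threshold. The construction is
related to the cores used to prove freezing~\cite{ART}.
\item We combine these facts in Theorem~\ref{thm:main}. Its upper bound says that
such an annealer does not improve on DQI+BPQM at leading order within $e^{cn}$ steps.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:gains} studies
single-variable moves. Section~\ref{sec:density} bounds the law of the chain, and
Section~\ref{sec:traps} constructs traps. Section~\ref{sec:main} proves the main
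theorem. Appendix~\ref{app:bpqm} evaluates the BPQM threshold, and
Appendix~\ref{app:discussion} discusses the restrictions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix a prime $q$ and a set $F\subset\Fq$ with $0<|F|<q$. Put
\[
 s_0=\frac{|F|}{q},\qquad \kappa=\frac q{q-1},\qquad
 \sigma(y)=\frac{\one\{y\in F\}-s_0}{\sqrt{s_0(1-s_0)}} .
\]
For uniform $y$, the score $\sigma(y)$ has mean zero and variance one. If $c$ is
uniform on $\Fq\setminus\{0\}$, then
\begin{equation}\label{eq:shift}
 \E_c\,\sigma(y+c)=(1-\kappa)\sigma(y).
\end{equation}
We write $t_+=\max\{t,0\}$. The symbol $o(1)$ refers to $k\to\infty$, uniformly in
$D>k$, with $q,F$ and the parameters $C\ge1$ and $\eps,\eta\in(0,1)$ fixed.
\emph{All lemmas are asserted for $k$ sufficiently large in terms of these
parameters, for every $D>k$, and for $n$ sufficiently large in terms of $k$ and
$D$.} We take $1/\eta$ to be an integer that is at least $10$.

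\subsection{Regular max-$k$-LINSAT}
There are $n$ variables with $D$ sockets each and $m=nD/k$ constraints with $k$
sockets each. Match the sockets uniformly at random, and give each edge an
independent uniform nonzero coefficient. This defines $B\in\Fq^{m\times n}$. Let
$v\in\Fq^m$ be uniform and set $y(x)=Bx-v$. An assignment $x$ satisfies constraint
$a$ if $y_a(x)\in F$. We write $s(x)$ for the fraction of satisfied constraints.

Denote this law by $\Pr_0$. The \emph{regular ensemble} is $\Pr_0$ conditioned on
the graph being simple. For fixed $k,D$, that event has probability bounded away
from zero~\cite{Janson}. We use two elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item For fixed $x$, under $\Pr_0$ the vector $y(x)$ is uniform and independent of
the graph and its coefficients.
\item A uniform arrangement of $N$ symbols with prescribed frequencies, over an
alphabet of size $A$, has the law of $N$ independent draws from those frequencies
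conditioned on an event of probability at least $(N+1)^{-A}$.
\end{enumerate}
Define
\[
 \theta=\sqrt{\frac{4\ln k}{\kappa D}},\qquad
 \Lambda=\frac{m\theta^2}{2}=\frac{2n\ln k}{\kappa k},\qquad
 H(x)=\sum_a\sigma(y_a(x)),\qquad h(x)=\frac{H(x)}{m\theta}.
\]
Note that $\theta=o(1)$. We call $h(x)$ the \emph{height} of $x$. It satisfies
\begin{equation}\label{eq:sh}
 s(x)-s_0=\sqrt{s_0(1-s_0)}\;\theta\,h(x).
\end{equation}
By (F1) and Chernoff's bound, for fixed $t>0$ and either sign,
\begin{equation}\label{eq:chernoff}
 \Pr_0\{\pm h(x)\ge t\}\le e^{-\Lambda(t^2-o(1))}.
\end{equation}

\subsection{Simulated annealing}
A \emph{move} $(i,d)$ adds $d\ne0$ to variable $i$. Its \emph{gain} is
\[
 \Delta_{i,d}(x)=\sum\bigl[\sigma(y_a(x)+cd)-\sigma(y_a(x))\bigr],
\]
where the sum is over the edges at $i$, and $a$ and $c$ are the constraint and
coefficient of the edge. On a simple graph this is the change in $H$.

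A \emph{schedule} is a sequence $0\le\beta_1\le\dots\le\beta_T$ chosen
independently of the instance and of the run. The chain starts from a uniform
$X_0$. At step $t$ it proposes a uniform move and accepts it with probability
$\min\{1,e^{\beta_t\Delta}\}$, where $\Delta$ is the gain. A \emph{sweep} consists of
$n$ steps. We use the rescaled quantities
\[
 b_t=\beta_t/\theta,\qquad A_b(\Delta)=\min\{1,e^{b\theta\Delta}\},
\]
and write $P_b$ for the transition matrix at inverse temperature $b\theta$. One step
changes the height by $O_{k,D}(1/n)$.

\subsection{The satisfaction ratio of DQI+BPQM}
For $s\in[s_0,1]$, let $W_s$ be the symmetric pure-state channel whose normalized
eigen list equals $s/|F|$ on $F$ and $(1-s)/(q-|F|)$ elsewhere. Following~\cite{MPRP},
$\sB$ is the supremum of those $s$ for which BPQM density evolution for $W_s$, with
degrees $(d_v,d_c)=(k,D)$ and uniform nonzero coefficients, has fidelity tending to
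zero. Let $\bB$ be the value of $\beta$ for which the law proportional to
$e^{\beta\sigma(y)}$ gives $F$ probability $\sB$.

\begin{lem}\label{lem:bpqm}
We have $\sB-s_0=(1+o(1))\sqrt{s_0(1-s_0)}\,\theta$ and $\bB=(1+o(1))\theta$.
\end{lem}

Thus the BPQM threshold lies at height $1+o(1)$. This is the scale predicted for the
dynamical transition; see~\cite{ZSSJ} for the binary case. Appendix~\ref{app:bpqm}
gives a proof with the uniformity in $D$ that we need.

\section{Gains at a Typical Assignment}\label{sec:gains}

At height $h>0$, the fraction of moves that improve the score is about $k^{-h^2}$.
For $h<1$, their number is much larger than $\Lambda$. As a result, their statistics
are typical except on events far rarer than $e^{-\Lambda}$.

For $|h|\le3$, let $Y$ have law $(1+h\theta\sigma(y))/q$. Since $\sigma$ takes two
values, this law is proportional to $e^{\alpha\sigma(y)}$ for some
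$\alpha=(h+o(1))\theta$. Let $\zeta=\sigma(Y+c)-\sigma(Y)$, with $c$ uniform and
nonzero. Let $p_h$ be the law of a sum of $D$ independent copies of $\zeta$.

\begin{lem}\label{lem:tail}
Let $\Delta\sim p_h$ and fix $A>0$. Uniformly in $|h|,|t|\le3$,
\begin{gather}
 p_h(-\delta)=e^{\alpha\delta}p_h(\delta),\label{eq:balance}\\
 \E e^{t\theta\Delta}=k^{4t^2-4ht+o(1)},\label{eq:mgf}\\
 k^{-h_+^2-o(1)}\le\Pr\{\theta\Delta\ge A\}\le\Pr\{\Delta>0\}\le k^{-h_+^2+o(1)}.
 \label{eq:tail}
\end{gather}
\end{lem}

\begin{proof}
Exchanging $Y$ and $Y+c$ proves \eqref{eq:balance} for one summand, and hence for
the sum. By \eqref{eq:shift}, $\E\zeta=-\kappa h\theta$ and
$\E\zeta^2=2\kappa+O(\theta)$. Since $\zeta$ is bounded and
$\kappa D\theta^2=4\ln k$, Taylor expansion gives \eqref{eq:mgf}. Taking $t=h_+/2$
gives the upper bound in \eqref{eq:tail}.

The variable $\zeta$ is stochastically decreasing in $h$, so for the lower bound we
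may assume $h\ge0$. Fix a small $\delta>0$, and tilt the law by $e^{t\theta\Delta}$
with $t=h/2+\delta$. Under the tilted law, $\theta\Delta$ has mean
$(8\delta+o(1))\ln k$ and variance $O(\ln k)$. It therefore lies in
$[4\delta\ln k,12\delta\ln k]$ with probability at least $1/2$. Undoing the tilt gives
\[
 \Pr\{\theta\Delta\ge A\}\ge\tfrac12k^{-h^2+4\delta^2-12\delta t-o(1)}.
\]
Since $\delta$ is arbitrary, the claim follows.
\end{proof}

For a function $\psi$ of the gain, let $\Av_x\psi$ be the average of
$\psi(\Delta_{i,d}(x))$ over all moves. Put $\Gamma=\{0,\eta,2\eta,\dots,1\}$. For
$0\le\gamma\le b$, define
\[
 \psi_{b,\gamma}(\Delta)=A_b(\Delta)-e^{\gamma\theta\Delta}A_b(-\Delta)\in[-1,1].
\]

\begin{defn}
An assignment $x$ is \emph{$b$-typical} if the following conditions hold.
\begin{enumerate}[label=(T\arabic*)]
\item $\Av_x\psi_{b,\gamma}\ge0$ for every $\gamma\in\Gamma$ with
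$h(x)+2\eta\le\gamma\le b-\eta$.
\item If $b\ge1-\eta$ and $h(x)\le1-3\eta$, then
$\Av_x[\theta\Delta A_b(\Delta)]\ge k^{-1+\eta}$.
\item If $b\ge3/4$ and $h(x)\ge1$, then
$\Av_x[A_b(\Delta)\one\{\theta\Delta\le-4\eta\ln k\}]\le k^{-1-\eta/2}$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:typical}
For every $x$ and every $b\in[0,C]$,
\[
 \Pr_0\{|h(x)|\le3\text{ and $x$ is not $b$-typical}\}\le e^{-(4C+3)\Lambda}.
\]
\end{lem}

\begin{proof}
Condition on $y(x)$ and write $h=h(x)$. The values $y_a(x)$ seen by the variable
sockets form a uniform arrangement. By (F2), we may treat them as independent at the
cost of a factor polynomial in $n$. The gains at different variables are then
independent. Each gain has law $p_h$, because the law of $\zeta$ depends on the law
of $Y$ only through $\Pr\{Y\in F\}$.

Suppose $h\le1-2\eta$. Consider any $\psi$ with values in $[-1,1]$ and $\psi(0)=0$
such that, for all $\delta>0$,
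\begin{equation}\label{eq:pair}
 \psi(-\delta)\le0,\qquad
 \psi(\delta)+e^{\alpha\delta}\psi(-\delta)\ge\tfrac14\one\{\eta\theta\delta\ge1\}.
\end{equation}
By Lemma~\ref{lem:tail},
\[
 \E\psi\ge k^{-h_+^2-o(1)},\qquad \E|\psi|\le2\Pr\{\Delta>0\}\le k^{-h_+^2+o(1)}.
\]
Apply Bernstein's inequality to the $n$ averages over $d$. Each has mean $\E\psi$
and second moment at most $\E|\psi|$. Since $h_+^2\le1-2\eta$, we obtain
\begin{equation}\label{eq:bernstein}
 \Pr\{\Av_x\psi<k^{-1+\eta}\}\le\exp(-nk^{-1+\eta}).
\end{equation}

For (T1), we have $\gamma\theta-\alpha\ge\eta\theta$ and
\[
 \psi_{b,\gamma}(\delta)+e^{\alpha\delta}\psi_{b,\gamma}(-\delta)
 =\bigl(1-e^{-(b-\gamma)\theta\delta}\bigr)\bigl(1-e^{-(\gamma\theta-\alpha)\delta}\bigr).
\]
Thus \eqref{eq:pair} holds.

For (T2), take $\psi(\Delta)=\min\{1,\eta\theta\Delta A_b(\Delta)\}$. Here
$b\theta-\alpha\ge\eta\theta$. With $t=\eta\theta\delta$, the sum in \eqref{eq:pair}
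is at least $\min\{t,1\}-te^{-t}$, and $|\psi(-\delta)|\le te^{-t}\le1$. So
\eqref{eq:bernstein} applies, and it implies (T2).

For (T3), the function being averaged is at most $k^{-\eta}\psi$, where
$\psi(\Delta)=e^{\theta\Delta/2}\one\{\Delta\le0\}\in[0,1]$. By \eqref{eq:mgf},
$\E\psi\le k^{-1+o(1)}$. Using $e^t\le1+2t$ on $[0,1]$ gives
\[
 \Pr\{\Av_x\psi>k^{-1+\eta/2}\}\le\exp\bigl(-nk^{-1+\eta/2}+2nk^{-1+o(1)}\bigr).
\]
For large $k$, all these exponents exceed any fixed multiple of $\Lambda$ in absolute
value. A union bound completes the proof.
\end{proof}

\section{A Pointwise Bound on the Law of the Annealing Chain}\label{sec:density}

Fix a simple instance and a schedule with $b_T\le C$. Set $b_0=0$ and
$b_{T+1}=b_T$. Let $T_*$ be the first time $t\le T$ at which $|h(X_t)|>2$ or $X_t$
fails to be both $b_t$-typical and $b_{t+1}$-typical. Put $T_*=\infty$ if there is no
such time. Define
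\[
 \ell_\lambda(h)=2\int_0^\lambda\bigl(h-\min\{p,1\}\bigr)\,dp,\qquad
 \Phi_b(h)=\max_{0\le\lambda\le b}\ell_\lambda(h).
\]
The function $\Phi_b$ is nondecreasing, and
\begin{equation}\label{eq:Phi}
 \Phi_b(h)=0\quad(h\le0),\qquad
 \Phi_b(h)=1-(1-b)_+^2+2b(h-1)\quad(h\ge1).
\end{equation}
The important point is that $\Phi_b(1)\le1$, which is the exponent in
\eqref{eq:chernoff} at height one.

\begin{lem}\label{lem:density}
If $T\le e^{\eta^2\Lambda/2}$, then for every $t\le T$ and every $x$,
\[
 \Pr\{X_t=x,\ T_*\ge t\}\le q^{-n}\exp\bigl(\Lambda[\Phi_{b_t}(h(x))+25C\eta]\bigr).
\]
\end{lem}

\begin{proof}
Write $\tilde h=h(x)+4\eta$. Call $\gamma\in\Gamma$ \emph{active} at $b$ if
$\gamma\le b-\eta$, and set
\[
 \pi_b(x)=e^{\Lambda(\ell_b(\tilde h)+\eta^2)}
 +\sum_{\gamma\text{ active}}e^{\Lambda\ell_\gamma(\tilde h)} .
\]
The first term is a multiple of $e^{b\theta H(x)}$, so it is invariant under $P_b$.
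The term $\pi^{(\gamma)}$ indexed by $\gamma$ is a multiple of
$e^{\gamma\theta H(x)}$. Since the proposal is symmetric,
\begin{equation}\label{eq:flow}
 (\pi^{(\gamma)}P_b)(x)=\pi^{(\gamma)}(x)\bigl(1-\Av_x\psi_{b,\gamma}\bigr).
\end{equation}
In particular, $\pi_bP_b\le2\pi_b$ everywhere.

\emph{One step at fixed temperature.}
Let $x$ be $b$-typical. By (T1) and \eqref{eq:flow}, active terms with
$\gamma\ge h(x)+2\eta$ do not increase at $x$. Every other active term has
$\tilde h>\gamma+2\eta$. If $\gamma+\eta$ is also active, then
$\ell_{\gamma+\eta}(\tilde h)\ge\ell_\gamma(\tilde h)+2\eta^2$. If it is not, then
$\gamma=1$ or $b<\gamma+2\eta$, and in both cases
$\ell_b(\tilde h)\ge\ell_\gamma(\tilde h)$. Either way,
$\pi^{(\gamma)}(x)\le e^{-\eta^2\Lambda}\pi_b(x)$. Hence
\begin{equation}\label{eq:super}
 (\pi_bP_b)(x)\le(1+\delta_n)\pi_b(x),\qquad \delta_n=|\Gamma|e^{-\eta^2\Lambda}.
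\end{equation}

\emph{Lowering the temperature.}
Put $\rho(b)=8\min\{b,\eta\}+8\eta b\le16C\eta$. We claim that
$e^{\Lambda\rho(b)}\pi_b(x)$ is nondecreasing in $b$ whenever $h(x)\ge-2$. Activating
a new term only increases it. Between activations,
\[
 \partial_b\ln\pi_b(x)=2\Lambda(\tilde h-\bar b)\,\omega,\qquad \bar b=\min\{b,1\},
\]
where $\omega\in(0,1]$ is the share of the first term in $\pi_b(x)$. This derivative
is at least $-6\Lambda\omega$, which suffices for $b\le\eta$. It is at least
$-8\eta\Lambda$ if $\tilde h\ge\bar b-4\eta$. In the remaining case, choose the active
$\gamma\in(\bar b-2\eta,\bar b-\eta]$. Then
$\ell_b(\tilde h)\le\ell_\gamma(\tilde h)-4\eta^2$, so
$\omega\le e^{-3\eta^2\Lambda}\le\eta$. This proves the claim.

\emph{Conclusion.}
Since $\pi_0\ge1$, induction using the claim and \eqref{eq:super} gives
\[
 \Pr\{X_t=x,\ T_*>t\}\le q^{-n}(1+\delta_n)^te^{\Lambda\rho(b_t)}\pi_{b_t}(x).
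\]
For the event $\{T_*\ge t\}$, use $\pi_bP_b\le2\pi_b$ at the last step instead of
\eqref{eq:super}. As $(1+\delta_n)^T\le2$, the probability in the lemma is at most
$4q^{-n}e^{16C\eta\Lambda}\pi_{b_t}(x)$. Finally,
$\ell_\lambda(\tilde h)\le\Phi_b(h(x))+8C\eta$ for $\lambda\le b$, and
$4(|\Gamma|+1)e^{\eta^2\Lambda}\le e^{C\eta\Lambda}$ for large $n$.
\end{proof}

\section{Traps Above the Threshold}\label{sec:traps}

Lemma~\ref{lem:density} still allows the chain to favor a fraction
$e^{-O(C\eta)\Lambda}$ of the assignments near height one. We therefore need traps
outside an exceptional fraction $e^{-\Omega(\eps^2)\Lambda}$, with a constant that
does not deteriorate as $\eta\to0$.

For a set $U$ of variables, define its \emph{mass} by
\[
 M(U)=\frac{\kappa k|U|}{2n},\qquad\text{so that}\qquad |U|\ln k=\Lambda M(U).
\]
For $w\in\Fq^n$, write $M(w)=M(\supp w)$. Let $K=K(q)\ge1$ be the constant from
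Lemma~\ref{lem:tests} below, and put
\[
 \mu_0=\min\Bigl\{\Bigl(\frac{\eta}{10qK}\Bigr)^2,\ \frac{\eps^2}{32q}\Bigr\}.
\]
Choose $\mu\in[\mu_0/2,\mu_0]$ so that $n_\mu=2\mu n/(\kappa k)$ is an integer. Sets
of mass $\mu$ have $n_\mu$ elements.

\begin{defn}\label{def:trap}
The \emph{tube} of $(x,U)$ consists of the assignments $x'=x+u+z$ with
$\supp u\subseteq U$, $\supp z\cap U=\emptyset$ and $M(z)\le8q\mu$. A variable
$i\notin U$ is \emph{loose} at $x'$ if $\theta\Delta_{i,d}(x'')>-4\eta\ln k$ for some
$d\ne0$, where $x''$ is $x'$ with coordinate $i$ reset to $x_i$. The set $U$ is a
\emph{trap} for $x$ if
\begin{enumerate}[label=(\alph*)]
\item every assignment in the tube has height less than $1+\eps$, and
\item at every assignment in the tube with height at least $1+3\eta$, fewer than
$n_\mu$ variables are loose.
\end{enumerate}
\end{defn}

We build $U$ by repeatedly adding batches of loose variables. Each batch witnesses a
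large deviation of the instance whose cost exceeds the entropy of choosing the batch.
These deviations are orthogonal, so the process must stop. They also account for
almost all the deviation that the entropy of $U$ permits, which leaves no room for a
high point in the tube.

\subsection{Test functions}
Relative to a fixed $x$, constraint $a$ is described by $y_a(x)$ and by the multiset
$\xi_a$ of its $k$ pairs $(i,c)$ of variable and coefficient. We call these pairs
\emph{points}. For a function $f(y,\xi)$, put
\[
 L(f)=\frac1{m\theta}\sum_af(y_a(x),\xi_a).
\]
Write $\xi\cdot w=\sum_{(i,c)\in\xi}cw_i$ and
$\sigma_w(y,\xi)=\sigma(y+\xi\cdot w)$. Then $L(\sigma_w)=h(x+w)$.

Norms and inner products refer to the following \emph{Poisson model}. The value $y$ is
uniform. The multiset $\xi$ is an independent Poisson process with intensity $k/n$ at
each variable and uniform nonzero coefficients. The number $N_U$ of points on $U$ is
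Poisson with mean $2M(U)/\kappa\le2M(U)$. By \eqref{eq:shift},
\begin{equation}\label{eq:kernel}
 \langle\sigma_w,\sigma_{w'}\rangle=\E(1-\kappa)^{N_{\supp(w-w')}}=e^{-2M(w-w')}.
\end{equation}
For $u,z,d\in\Fq^n$, define
\[
 g_{u,z,d}=\mu\,\sigma_{u+z}+\frac12\sum_{(i,c)\in\xi:\ d_i\ne0}
 \Bigl[\sigma\bigl(y+\xi\cdot(u+z)-cz_i+cd_i\bigr)
 -\sigma\bigl(y+\xi\cdot(u+z)-cz_i\bigr)\Bigr].
\]

\begin{lem}\label{lem:tests}
There is $K=K(q)$ with the following property for every $\mu\le1$. Suppose that
$\supp u\subseteq U$, that $z$ and $d$ vanish on $U$, and that $M(d)=\mu$ and
$M(z)\le8q\mu$. Then
\begin{enumerate}[label=(\roman*)]
\item $g_{u,z,d}$ has conditional mean zero given $y$ and the points on $U$;
\item $\|g_{u,0,d}\|^2=\mu$ and $\|g_{u,z,d}-g_{u,0,d}\|\le K\mu$;
\item $\langle g_{u,0,d},\sigma_w\rangle\le2M(\supp d\cap\supp w)\,e^{-2M(w-u)}$ for
every $w$.
\end{enumerate}
\end{lem}

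\begin{proof}
Put $S=\supp d$. We use the Mecke formula~\cite{LP}: for a Poisson process of
intensity $\lambda$,
$\E\sum_{p\in\xi}\varphi(p,\xi-p)=\sum_p\lambda(p)\E\varphi(p,\xi)$.

(i) The summand of a point $p=(i,c)$ is $\sigma(y'+cd_i)-\sigma(y')$, where
$y'=y+(\xi-p)\cdot(u+z)$. Its average over $c$ is $-\kappa\sigma(y')$. The total
intensity on $S$ is $2\mu/\kappa$. Hence the conditional mean of the second term of
$g_{u,z,d}$ cancels that of the first.

(ii) Given $y'=y+\xi\cdot u$, which is uniform, $g_{u,0,d}$ is a centered compound
Poisson sum. Therefore
\[
 \|g_{u,0,d}\|^2=\frac14\cdot\frac{2\mu}{\kappa}\cdot
 \E\bigl(\sigma(y'+c)-\sigma(y')\bigr)^2=\mu .
\]
Let $N$ count the points on $S\cup\supp z$. Its mean is at most $18q\mu$. If $N\le1$,
the sums in $g_{u,z,d}$ and $g_{u,0,d}$ coincide, so the two functions differ by at
most $2\mu\|\sigma\|_\infty$. If $N\ge2$, they differ by at most
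$3N\|\sigma\|_\infty$. Now use $\|\sigma\|_\infty^2\le q$ and
$\E[N^2\one\{N\ge2\}]\le2\E N(N-1)\le2(18q\mu)^2$.

(iii) Put $R(t)=1-\kappa\one\{t\ne0\}$. The Mecke formula, \eqref{eq:shift} and
\eqref{eq:kernel} give
\begin{align*}
 \langle g_{u,0,d},\sigma_w\rangle
 &=e^{-2M(w-u)}\Bigl[\mu+\frac{k}{2n}\sum_{i\in S}\bigl(R(w_i-d_i)-R(w_i)\bigr)\Bigr]\\
 &=e^{-2M(w-u)}\,\frac{\kappa k}{2n}\sum_{i\in S}
 \bigl(1+\one\{w_i=d_i\}-\one\{w_i=0\}\bigr).
\end{align*}
Each summand in the last line is at most $2\cdot\one\{w_i\ne0\}$.
\end{proof}

\subsection{A large-deviation bound}
Put $J_0=\lceil1/(\eta\mu_0)\rceil$. A \emph{history} is a list of $J\le J_0$ triples
$(u^j,z^j,d^j)$, together with the sets
\[
 U_0=\emptyset,\qquad U_j=U_{j-1}\cup\supp z^j\cup\supp d^j,
\]
such that the $j$th triple satisfies the hypotheses of Lemma~\ref{lem:tests} with
$U=U_{j-1}$. Step $j$ has \emph{type 1} if $z^j=0$ and \emph{type 2} otherwise. Set
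\[
 f_j=\begin{cases}
 g_{u^j,0,d^j}&\text{for type 1},\\[1mm]
 \dfrac{10q}{\eta}\bigl(g_{u^j,z^j,d^j}-g_{u^j,0,d^j}\bigr)&\text{for type 2},
 \end{cases}
 \qquad G=\sigma_0+\sum_{j=1}^Jf_j .
\]
The function $f_j$ depends only on $y$ and the points on $U_j$. By
Lemma~\ref{lem:tests}(i), the functions $\sigma_0,f_1,\dots,f_J$ are orthogonal. By
Lemma~\ref{lem:tests}(ii) and the choice of $\mu_0$, we have $\|f_j\|^2\le\mu$ for
both types.

The \emph{admissible pairs} are $(G,U_J)$ and
$(G+\eps\sigma_w,\,U_J\cup\supp w)$, for any history and any $w$ with
$M(\supp w\setminus U_J)\le8q\mu$. They do not depend on the instance. Define the
\emph{excess} of a pair by
\[
 \ex(f,U)=2L(f)-\|f\|^2-M(U).
\]
Call $x$ \emph{generic} if every admissible pair has excess at most $1+\eps^2/4$.

\begin{lem}\label{lem:generic}
For every $x$, $\Pr_0\{x\text{ is not generic}\}\le e^{-\Lambda(1+\eps^2/5)}$.
\end{lem}

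\begin{proof}
Implicit constants in this proof depend only on $q,\eps,\eta$. An admissible pair
$(f,U)$ is specified by at most $3J_0+1$ vectors supported on $U$. It satisfies
$M(U)=O(1)$ and $|f|=O(1+N_U)$. Label each variable by its entries in these vectors.
There are $O(1)$ labels, and $f$ depends on a point only through its label and
coefficient.

By (F1) and (F2), we may treat the labels on the constraint sockets as independent,
at the cost of a factor polynomial in $n$. The constraints are then independent. For
each of them, $N_U$ is binomial with $k$ trials and bounded mean. Its law is within
total variation distance $O(1/k)$ of the Poisson law, and both laws have uniformly
bounded exponential moments. Thus the second moment of $f$ is $\|f\|^2+o(1)$. The
mean of $f$ is exactly zero, because for fixed $\xi$ it is a linear combination of
translates of $\sigma$. Consequently
\[
 \E e^{2\Lambda L(f)}=\bigl(\E e^{\theta f}\bigr)^m\le e^{\Lambda(\|f\|^2+o(1))}.
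\]
Markov's inequality gives
\[
 \Pr_0\{\ex(f,U)>1+\eps^2/4\}\le e^{-\Lambda(1+\eps^2/4+M(U)-o(1))}.
\]
The number of admissible pairs with $|U|=j$ is at most
\[
 \binom nj e^{O(j+1)}\le e^{j\ln k+O(n/k)}=e^{\Lambda(M(U)+o(1))}.
\]
Summing over pairs and over $j$ proves the lemma.
\end{proof}

\subsection{Existence of traps}

\begin{theorem}\label{thm:trap}
On a simple graph, every generic $x$ with $h(x)\ge1$ has a trap.
\end{theorem}

\begin{proof}
Start with the empty history, whose excess is $2h(x)-1\ge1$. Suppose the current set
$U$ violates condition (b) at $x'=x+u+z$. Choose $n_\mu$ loose variables, and let $d$
record a witnessing move for each of them. Write $x''_{(i)}$ for $x'$ with coordinate
$i$ reset to $x_i$. Since the graph is simple,
\[
 L(g_{u,z,d})=\mu h(x')+\frac1{2m\theta}\sum_{i\in\supp d}\Delta_{i,d_i}(x''_{(i)})
 \ge(1+3\eta)\mu-\frac{\eta\,n_\mu\ln k}{\Lambda}=(1+2\eta)\mu .
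\]
If $L(g_{u,0,d})\ge(1+\eta)\mu$, append the type 1 triple $(u,0,d)$. By orthogonality,
the excess increases by at least
\[
 2(1+\eta)\mu-\mu-\mu=2\eta\mu .
\]
Otherwise $z\ne0$ and $L(g_{u,z,d}-g_{u,0,d})\ge\eta\mu$. Append the type 2 triple
$(u,z,d)$. The excess then increases by at least
\[
 20q\mu-\mu-9q\mu\ge10\mu .
\]
After $J_0$ steps the excess would be at least $2$, contrary to genericity. So the
process stops at a set $U=U_J$ that satisfies (b). Moreover $\ex(G,U)\ge1$, and there
are at most $\eps^2/(40\mu)$ steps of type 2.

To prove (a), let $x+w$ lie in the tube. We first bound $\langle G,\sigma_w\rangle$.
Put $\nu_j=M(\supp d^j\cap\supp w)$ and $r_j=\sum_{l\ge j}\nu_l$, with $r_{J+1}=0$.
The sets $\supp d^l$ are disjoint, and $u^j$ vanishes on them for $l\ge j$. Hence
$M(w-u^j)\ge r_j$. For a type 1 step, Lemma~\ref{lem:tests}(iii) gives
\[
 \langle f_j,\sigma_w\rangle\le2\nu_je^{-2r_j}\le e^{-2r_{j+1}}-e^{-2r_j}.
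\]
These terms sum to at most $1-e^{-2r_1}$, while
$\langle\sigma_0,\sigma_w\rangle=e^{-2M(w)}\le e^{-2r_1}$. The sum of the type 2
functions has norm at most $\eps/\sqrt{40}<\eps/6$. Therefore
\[
 \langle G,\sigma_w\rangle\le1+\eps/6 .
\]
Now apply genericity to $(G+\eps\sigma_w,\,U\cup\supp w)$:
\[
 1+\frac{\eps^2}4\ge\ex(G,U)+2\eps h(x+w)-2\eps\langle G,\sigma_w\rangle-\eps^2-8q\mu .
\]
Since $\ex(G,U)\ge1$ and $8q\mu\le\eps^2/4$, this yields
$h(x+w)\le1+\eps/6+3\eps/4<1+\eps$.
\end{proof}

\subsection{Escape from a trap}

\begin{lem}\label{lem:escape}
Fix a simple instance, and condition on the chain up to time $t_1$. Suppose that
$b_{t_1}\ge3/4$ and that $X_{t_1}=x$ has a trap $U$. Stop at the first $t\ge t_1$ at
which $t\ge\min\{T,T_*\}$, or $h(X_t)<1+3\eta$, or $X_t$ is outside the tube. The
probability of stopping outside the tube is at most $(T+1)2^{-4qn_\mu}$.
\end{lem}

\begin{proof}
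Let $Z_t$ count the variables outside $U$ at which $X_t$ differs from $x$. Before
stopping, fewer than $n_\mu$ variables are loose. A move that increases $Z_t$ either
uses a loose variable or has $\theta\Delta\le-4\eta\ln k$. By (T3), the probability of
an increase is at most
\[
 n_\mu/n+k^{-1-\eta/2}\le2n_\mu/n .
\]
If a variable outside $U$ differs from $x$ and is not loose, then resetting it has
positive gain, and that move is always accepted. So when $Z_t\ge4qn_\mu$, the
probability of a decrease is at least
\[
 \frac{Z_t-n_\mu}{(q-1)n}\ge4n_\mu/n .
\]
Thus $2^{Z_t}$ has nonpositive drift when $Z_t\ge4qn_\mu$, and drift at most
$2^{4qn_\mu}$ otherwise. Its expectation at the stopping time is at most
$(T+1)2^{4qn_\mu}$. Outside the tube $Z_t>8qn_\mu$, so Markov's inequality finishes
the proof.
\end{proof}

\section{The Satisfaction Ratio of Simulated Annealing}\label{sec:main}

\begin{theorem}\label{thm:main}
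Fix a prime $q$, a nonempty proper subset $F\subset\Fq$, and constants $C\ge1$ and
$\eps\in(0,1)$. There is $k_0$ such that, for all $D>k\ge k_0$, there is $c>0$ for
which the following holds for all sufficiently large $n$. Let
$0\le\beta_1\le\dots\le\beta_T\le C\bB$ be a schedule with $T\le e^{cn}$. With
probability at least $1-e^{-cn}$ over the regular ensemble and the chain:
\begin{enumerate}[label=(\roman*)]
\item every assignment visited satisfies
\[
 s(X_t)-s_0\le(1+\eps)(\sB-s_0),\qquad 0\le t\le T;
\]
\item if $T\ge n$ and $\beta_t\ge\bB$ during the last $n$ steps, then
\[
 s(X_T)-s_0\ge(1-\eps)(\sB-s_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bpqm} and \eqref{eq:sh}, after doubling $C$ and halving $\eps$, it
suffices to prove the following. Choose $\eta\le\eps^2/(1000C)$. If $b_T\le C$, then
$h(X_t)<1+\eps$ for all $t$. If also $b_t\ge1-\eta$ during the last $n$ steps, then
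$h(X_T)\ge1-5\eta$.

\emph{Exceptional events.}
Consider a property of the instance and an assignment $x$ that implies
$h(x)\le h_0$. Suppose that for each $x$ it has probability at most $p$ in the regular
ensemble. Summing Lemma~\ref{lem:density} over $x$ and averaging over the instance
gives
\begin{equation}\label{eq:transfer}
 \Pr\{X_t\text{ has the property},\ T_*\ge t\}
 \le p\,e^{\Lambda(\Phi_{b_t}(h_0)+25C\eta)} .
\end{equation}
We apply this to four properties, using \eqref{eq:chernoff}, \eqref{eq:Phi},
Lemmas~\ref{lem:typical} and~\ref{lem:generic}, and Theorem~\ref{thm:trap}. Up to a
factor independent of $n$, the bound in \eqref{eq:transfer} is $e^{\Lambda\chi}$, with
$\chi$ as follows.
\begin{center}
\begin{tabular}{lll}
 &Property of $X_t$&$\chi$\\\hline
(B1)&$h<-2$&$25C\eta-4+o(1)$\\
(B2)&$|h|\le3$, and not typical for one of $b_t,b_{t+1}$&$25C\eta-2$\\
(B3)&$1\le h\le1+4\eta$, at a time with $b_t\le3/4$&$33C\eta-1/16+o(1)$\\
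(B4)&$1\le h\le1+4\eta$, and no trap exists&$33C\eta-\eps^2/5$
\end{tabular}
\end{center}
Every exponent is negative. Also, $|h(X_0)|\ge1$ has exponentially small probability
by \eqref{eq:chernoff}. Fix one trap for each assignment that has one.
Lemma~\ref{lem:escape} bounds the probability of escape for each starting time. If $c$
is small enough, a union bound over all times excludes all these events with
probability at least $1-\frac12e^{-cn}$. We work on the remaining event.

\emph{Upper bound.}
Suppose that the height first reaches $1+\eps$ at a time $t_2\le\min\{T,T_*\}$. Let
$t_1$ be the smallest time such that $h(X_t)\ge1+3\eta$ throughout $[t_1,t_2]$. Then
$t_1\ge1$, and $h(X_{t_1})\le1+4\eta$ because the increments are $O_{k,D}(1/n)$. Since
(B3) and (B4) are excluded, $b_{t_1}>3/4$ and $X_{t_1}$ has a trap. Since escape is
excluded, $X_{t_2}$ lies in its tube. This contradicts
Definition~\ref{def:trap}(a).

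Thus $h(X_t)<1+\eps$ for all $t\le\min\{T,T_*\}$. If $T_*\le T$, then (B1) or (B2) would
hold at time $T_*$. Hence $T_*=\infty$, which proves (i).

\emph{Lower bound.}
Let $T-n\le t<\min\{T,T_*\}$ and suppose $h(X_t)\le1-3\eta$. By (T2), the conditional
drift of the height is at least
\[
 \frac{k^{-1+\eta}}{m\theta^2}=\frac{\kappa k^{\eta}}{4n\ln k}\ge\frac4n .
\]
Suppose $T_*=\infty$ and $h(X_T)<1-5\eta$. Let $t_0\ge T-n$ be the smallest time such
that the height is at most $1-3\eta$ throughout $[t_0,T]$. If $t_0>T-n$, then
$h(X_{t_0})\ge1-4\eta$ and the accumulated drift is nonnegative. If $t_0=T-n$, then
$h(X_{t_0})\ge-2$ and the accumulated drift is at least $4$. In both cases the
martingale part of the height falls by at least $\eta$ on $[t_0,T]$. It has at most $n$
increments there, each of size $O_{k,D}(1/n)$. Azuma's inequality and a union bound
over $t_0$ bound the probability of this by $e^{-\Omega(n)}$. Decreasing $c$ if
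necessary proves (ii).
\end{proof}

\begin{corol}\label{cor:linear}
In the setting of Theorem~\ref{thm:main}, let $\beta_t=\beta_{\max}t/T$ with
$2\bB\le\beta_{\max}\le C\bB$ and $2n\le T\le e^{cn}$. With probability at least
$1-e^{-cn}$, both the final and the best satisfaction ratio are within
$\eps(\sB-s_0)$ of $\sB$.
\end{corol}

\begin{proof}
We have $\beta_t\ge\beta_{\max}/2\ge\bB$ during the last $n$ steps, so both parts of the
theorem apply.
\end{proof}

The upper bound also separates SA from the algorithms that use Gaussian elimination.
For max-$k$-XORSAT, the benchmark ratio for Prange's algorithm, and for Regev's
reduction with unambiguous measurements, is $\frac12+\frac k{2D}$~\cite{Shutty}.

\begin{corol}\label{cor:prange}
Let $q=2$ and fix $C\ge1$. For all sufficiently large $k$ and all
$k<D\le k^2/(3\ln k)$, there is $c>0$ for which the following holds. With probability
tending to one, $e^{cn}$ runs of at most $e^{cn}$ steps each, with nondecreasing
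schedules bounded by $C\bB$, all fail to reach the ratio $\frac12+\frac k{2D}$.
\end{corol}

\begin{proof}
In this range, $\frac k{2D}\ge\sqrt{3/2}\,\sqrt{\ln k/(2D)}$, whereas
$\sB-\frac12=(1+o(1))\sqrt{\ln k/(2D)}$. Apply Theorem~\ref{thm:main}(i) with
$\eps=1/10$, halve $c$, and take a union bound over the runs.
\end{proof}

\appendix
\section{The BPQM Threshold at Large Arity}\label{app:bpqm}

We prove Lemma~\ref{lem:bpqm}. Write $s=s_0+\sqrt{s_0(1-s_0)}\,\tau$. The normalized
eigen list of $W_s$ is then $Q_0(y)=(1+\tau\sigma(y))/q$. We use the node rules
of~\cite[Lemmas~14--16]{MPRP}, which act on normalized eigen lists as follows.
\begin{itemize}
\item An edge coefficient $c$ replaces $Q(y)$ by $Q(cy)$.
\item A bit node convolves its inputs.
\item A check node with inputs $Q_1,Q_2$ produces herald $j$ with probability
$\sum_yQ_1(j+y)Q_2(y)$. Its output is the list proportional to $Q_1(j+y)Q_2(y)$.
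\end{itemize}
By~\cite{JNZ,ACF}, this is also the classical reconstruction recursion.

For $d\ne0$, define
\[
 V_d(Q)=\Bigl|\sum_yQ(y)e^{2\pi\mathrm idy/q}\Bigr|^2,\qquad
 Z_d(Q)=\sum_y\sqrt{Q(y)Q(y+d)},
\]
and let $V$ and $Z$ be their averages over $d\ne0$. The rules show that $V_d$ is
multiplicative at bit nodes, and that $Z_d$ is multiplicative in expectation at check
nodes. The fidelity is the average of $\sqrt{V_d}$, so density evolution succeeds
exactly when $\E V\to0$. Direct expansion gives
\[
 V=\frac{\sum_{y,y'}(Q(y)-Q(y'))^2}{2(q-1)},\qquad
 1-Z=\frac{\sum_{y,y'}\bigl(\sqrt{Q(y)}-\sqrt{Q(y')}\bigr)^2}{2(q-1)},
\]
and $1-V=\kappa\sum_{y\ne y'}Q(y)Q(y')$. It follows that
\begin{equation}\label{eq:VZ}
 \tfrac12V\le1-Z\le qV,\qquad 1-\max_yQ(y)\le1-V\le qZ .
\end{equation}
For the bound $1-Z\le qV$, use
$1-Z\le\kappa\sum_y(\sqrt{Q(y)}-q^{-1/2})^2\le\kappa q\sum_y(Q(y)-1/q)^2=qV$. If all
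entries of $Q$ are $(1+o(1))/q$, then $1-Z=(q/4+o(1))V$.

Let $p_t$ and $z_t$ be the means of $V$ and $Z$ for the bit-to-check message after $t$
iterations. Let $r_t$ be the mean of $1-V$ for the next check-to-bit message. The
uniform edge coefficients remove the dependence on $d$. Thus that check message has
$\E Z=z_t^{D-1}$, and
\[
 p_0=\frac{\tau^2}{q-1},\qquad p_{t+1}=p_0(1-r_t)^{k-1}.
\]
Fix $\delta\in(0,1)$.

\emph{Failure for $\tau\ge(1+\delta)\theta$.}
We show by induction that $p_t\ge p_0/(1+\delta)$. Under this hypothesis,
\[
 1-z_t\ge(1+\delta/2)\,\frac{\ln k}{D-1}.
\]
Indeed, if $\tau\le\sqrt\theta$, every bit-to-check list is a convolution with $Q_0$ and
so has entries $(1+o(1))/q$. Then
$1-z_t\ge(1+\delta-o(1))\kappa\theta^2/4$. If $\tau>\sqrt\theta$, then
$1-z_t\ge p_t/2\ge\theta/(4q)$, which is much larger than $\theta^2$. By \eqref{eq:VZ},
$r_t\le qk^{-1-\delta/2}$. Hence $(1-r_t)^{k-1}\ge1/(1+\delta)$, which completes the
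induction.

\emph{Success for $0<\tau\le(1-\delta)\theta$.}
Up to relabeling, the first check message is the posterior of a uniform $X\in\Fq$ given
$D-1$ observations $c_lX+Y_l$. Here the $c_l$ are known uniform nonzero coefficients,
and the $Y_l$ are independent with law $Q_0$. By \eqref{eq:VZ}, $r_0$ is at least the
error probability of maximum-likelihood estimation of $X$. That estimate is wrong
whenever $X+1$ has strictly larger likelihood than $X$. The log-likelihood ratio is a
positive multiple of a sum of $D-1$ copies of $\zeta$, with $h=\tau/\theta$. A single
summand is $o(1/\theta)$, so \eqref{eq:tail} gives
\[
 r_0\ge k^{-(1-\delta)^2-o(1)}\ge k^{-1+\delta}.
\]
Put $a_t=2qDp_t$. Then $a_0=O(\ln k)$ and $a_1\le a_0e^{-k^\delta/2}\le1/2$. By
\eqref{eq:VZ},
\[
 1-r_t\le2\bigl(1-z_t^{D-1}\bigr)\le a_t,\qquad\text{so}\qquad a_{t+1}\le a_0a_t^{k-1}.
\]
For large $k$, this gives $a_{t+1}\le a_t/2$ for all $t\ge1$. Hence $p_t\to0$.

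The threshold value of $\tau$ is therefore $(1+o(1))\theta$. The corresponding inverse
temperature is $\tau+O(\tau^2)=(1+o(1))\theta$. \qed

\section{Discussion of the Restrictions}\label{app:discussion}

\paragraph{Large arity.}
Theorem~\ref{thm:main} compares advantages over a random assignment up to a factor
$1+o_k(1)$. The value of $k_0$ supplied by the proof is very large. The theorem makes no
assertion about the small degrees tabulated in~\cite{MPRP}, and it is consistent with
the small gains over $\sB$ reported in~\cite{ACF}.

\paragraph{Bounded cooling.}
The cap $C\bB$ is used through the requirement $C\eta\ll\eps^2$. Raising the height by
$\eta$ at inverse temperature $C\theta$ may concentrate the law of the chain by a factor
$e^{2C\eta\Lambda}$. This factor must not offset the rarity of assignments without a
trap. The experiments in~\cite{MPRP} use a fixed final inverse temperature, which at
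their degrees is a moderate multiple of $\bB$. Since $\bB\to0$ as $k\to\infty$, our
theorem extends that experiment with the multiple held fixed. It does not cover a fixed
absolute final temperature, or a final quench to zero temperature. We also do not treat
reheating, adaptive schedules or systematic scans.

\paragraph{Interpretation.}
At large $k$, the agreement between SA and DQI+BPQM comes from one threshold condition.
The fraction of improving moves at height $h$ is about $k^{-h^2}$, and changing one
variable disturbs $O(k)$ others per constraint. Below height one, improving moves are
plentiful. Above it, they are too scarce for a rearrangement to sustain itself, and the
chain is trapped. Appendix~\ref{app:bpqm} shows that the same comparison with $1/k$
decides whether BPQM converges. Whether the upper bound survives at all temperatures
remains open.

\end{document}
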